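# A LOWER BOUND FOR THE NUMBER OF LINEAR SOLVES IN RANDOMIZED PROCESSES FOR QUASI-LINEAR EQUATIONS AND LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Most processes for a nonlinear problem reduce it to a sequence of linear ones, and their cost is measured by the length of that sequence. We consider the quasi-linear equation

$$A(x)x=tb,\qquad A(x)=B^T\operatorname{diag}\big(q((Bx)_i^2)\big)B,\qquad t>0,\tag{1.1}$$

where $B$ is an $m\times n$ matrix of rank $n$. In mechanical terms, $Bx$ is a vector of strains and $q$ is a material law. For the power law $q(s)=s^{(p-2)/2}$ the solution is a multiple of the minimizer in

$$\mu_p(B)=\min\{\|Bx\|_p \mid b^Tx=1\}.\tag{1.2}$$

With $b=e_1$ this is $\ell_p$ regression. For $p=\infty$ it is Chebyshev approximation, and $1/\mu_\infty$ is the value of the linear program

$$\max\{b^Tx\mid -1\le (Bx)_i\le 1,\ i=1,\dots,m\}.\tag{1.3}$$

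By duality, $1/\mu_p$ is also the least $\ell_{p'}$ norm of a solution of $B^Ty=b$, where $1/p+1/p'=1$.

Rheinboldt [19] separated the task of approximating a continuation curve from that of reaching its end quickly, and designed a step control for the latter. For a torsion problem of the type (1.1) he observed that the number of Newton steps hardly depended on the dimension, but grew with the spread of the values of $q$. This raises the question of how few linear systems any process can manage with. Newton continuation, reweighted least squares and interior point methods all solve systems with matrices $B^TDB$, where $D$ is diagonal. They differ in the choice of $D$ and of the right-hand sides.

Much is known about upper bounds, which we quote up to logarithmic factors. Linear programs can be solved with $\sqrt m$ such systems [18]. For (1.2) with fixed $p>2$, $m^{(p-2)/(3p-2)}$ systems suffice [1], and for $p=\infty$ and fixed relative accuracy, $m^{1/3}$ suffice [11]. Randomized processes replace $m$ by $n$ in all three bounds ([14], [13]).

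The lower bounds known to us are of other kinds. Some concern particular interior point methods ([21], [2]), and some concern abstract local oracles ([17], [5]). Others allow only products with the matrix ([20], [4], [9], [10]). None of them excludes a randomized process which solves (1.2) or (1.3) with polylogarithmically many well-chosen systems.

In this paper we exclude such processes. A process may use random choices, arbitrary positive weights $D$, and unlimited computation. It has access to $B$ through products, rows and linear solves. It must work whenever the solves have relative error at most $\eta$ in the energy norm. Let $m\ge n^3$ and $2<p\le\infty$. For any $\eta$ with $\log(1/\eta)$ polylogarithmic in $n$, we prove that determining $\mu_p(B)$ within a factor of two requires

$$n^{(p-2)/(4p+6)}\ \text{ steps for } p<\infty,\qquad n^{1/4}\ \text{ steps for the linear program (1.3)},\tag{1.4}$$

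up to logarithmic factors. For (1.3) we obtain more. If each step may treat $k$ right-hand sides, then $T$ steps cannot guarantee an approximation factor better than $\sqrt{n/k}\,/\,T^2$, again up to logarithms. For polylogarithmic $T$ this is sharp in both $n$ and $k$.

The exponents in (1.4) do not meet the upper bounds. For Chebyshev approximation the interval from $1/4$ to $1/3$ remains open. Our hard matrices are dense and do not come from a mesh, and the proof does not cover processes that depend on infinitely precise solves.

The hard matrix is a Gaussian matrix in which a few unmarked rows carry a chain of constraints. For such a matrix every weighted solve can be replaced by a few products, once the most heavily weighted rows have been read. Products in turn uncover the chain only one link at a time. Hidden chains are a classical device ([17], [22]). The new difficulty is that a single solve would traverse the whole chain if the process knew which rows to weight.

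Section 2 describes the processes. In Section 3 solves are replaced by products, and in Section 4 we estimate what products reveal. Section 5 contains the lower bound. Section 6 gives the matching result for few steps and an application to the material law of [19].

## 2. Description of the processes

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|x\|_H^2=x^THx$. The rows of $B$ are $B_i$, and $B_J$ consists of the rows with indices in $J$. The orthogonal projection onto $X$ is $\Pi_X$. A *Gaussian* vector or matrix has independent standard normal entries. The *distance* of two random objects is the total variation distance of their laws. The letters $c,C$ denote positive absolute constants.

A process knows $m$, $n$ and a unit vector $b$, but not $B$. Fix a block size $k\ge1$ and an accuracy $\eta\in(0,1)$. A *step* is any one of the following operations.

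1. Obtain the exact products $Bx$ for $k$ vectors $x$.
2. Obtain the exact products $B^Ty$ for $k$ vectors $y$.
3. Read $n$ rows of $B$.
4. Name a positive diagonal matrix $D$, a symmetric positive semidefinite matrix $Q$, and $k$ vectors $r$. For each $r$ obtain a vector $x$ with

$$\|x-H^{-1}r\|_H\le\eta\,\|H^{-1}r\|_H,\qquad H=B^TDB+Q.\tag{2.1}$$

The data of a step may be arbitrary measurable functions of the earlier answers and of a random seed. There is no restriction on the condition number of $D$. Any rule for answering which satisfies (2.1) is an *admissible solver*.

For $\gamma\ge1$, we say that a process *attains the factor $\gamma$ in $T$ steps* if it stops after at most $T$ steps and returns a number in $[\mu_p(B),\gamma\mu_p(B)]$ with probability at least $2/3$. This must hold for every $B$ of rank $n$ and every admissible solver. A process which finds a feasible point of (1.2) within the factor $\gamma$ yields such a number after one more step.

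We also need procedures which solve no systems. Given an integer $N\ge n$, a *round* has two parts. First the procedure names at most $k$ vectors $x$, all at once, and receives the products $Bx$. Then it obtains at most $N$ rows and at most $k$ products $B^Ty$. The list of all questions and answers is its *record*. Each of the operations 1–3 can be carried out in one round.

We use the following standard facts (see [8]).

- If $G$ is an $N\times n$ Gaussian matrix with $N\ge n$, the means of its extreme singular values lie in $[\sqrt N-\sqrt n,\sqrt N+\sqrt n]$.
- A function of $G$ which is 1-Lipschitz for the Frobenius norm exceeds its mean by $a$ with probability at most $e^{-a^2/2}$. The same holds for deviations below the mean.

If $\xi$ is uniform on the unit sphere of $R^n$ and $X$ is a fixed subspace of dimension at most $d$, then by [7, Lemma 2.2]

$$\mathbb P\big(|\Pi_X\xi|^2>4d/n\big)\le e^{-d/2}.\tag{2.2}$$

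## 3. Replacement of solves by products

We precondition with the most heavily weighted rows, as is done in interior point methods (see, e.g., [16]). For a nearly Gaussian matrix, the remaining rows act like a multiple of the identity except in a few directions. The treatment of those directions by conjugate gradients is classical [3].

THEOREM 3.1. *Let $B=G+S$, where $G$ is an $m\times n$ Gaussian matrix and $S$ is fixed. Suppose that*

$$64\max(n,\|S\|^2)\le N\le m,\qquad \nu:=\lceil256\log m\rceil\le n .$$

*There is a deterministic procedure of $C(\log^2m+\log(1/\eta))$ rounds, not depending on $S$, such that with probability at least $1-1/m$ it satisfies (2.1) for all $D$, $Q$ and $r$ simultaneously.*

*Proof.* Let $J$ be a set of $N$ indices, and let $U$ range over the $n\times\nu$ matrices with orthonormal columns. The minimum and the maximum of $\|G_JU\|_F$ over $U$ are 1-Lipschitz functions of $G_J$. Their means lie between $\frac78\sqrt{\nu N}$ and $\frac98\sqrt{\nu N}$. Moreover, $\|S_JU\|_F\le\frac18\sqrt{\nu N}$. We apply concentration with $a=\frac18\sqrt{\nu N}$ and sum over the at most $m^N$ sets $J$. Except with probability $2m^Ne^{-\nu N/128}\le2m^{-N}$, this gives

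$$\tfrac14\nu\le N^{-1}\|B_JU\|_F^2\le\tfrac94\nu,\qquad\forall J,U.\tag{3.1}$$

In particular, $\|B_J\|\le m$.

We also need a crude bound from below. The unit sphere has an $m^{-3}$-net of at most $(3m^3)^n$ points. For a fixed unit vector $x$ the density of $B_Jx$ is at most $(2\pi)^{-N/2}$, so that $|B_Jx|<2m^{-2}$ has probability at most $(2m^{-2})^N$. Hence, outside a further event of probability $(2/m)^N(3m^3)^n$,

$$N^{-1}|B_Jx|^2\ge m^{-5}|x|^2,\qquad\forall J,x.\tag{3.2}$$

Since $m\ge N\ge64n$, the two exceptional probabilities add up to less than $1/m$.

Let $\omega$ be a probability vector with all $\omega_i\le1/N$, and put $K_\omega=\sum_i\omega_iB_i^TB_i$. Such an $\omega$ is a convex combination of uniform distributions on sets $J$. Therefore (3.1) and (3.2) imply

$$\tfrac14\nu\le\operatorname{tr}U^TK_\omega U\le\tfrac94\nu\quad\forall U,\qquad K_\omega\succeq m^{-5}I .$$

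Thus $K_\omega$ has fewer than $\nu$ eigenvalues below $1/4$ and fewer than $\nu$ above $9/4$.

Now let $D=\operatorname{diag}(d_i)$ be given. Let $J$ index the $N$ largest weights, and let $d_*$ be the least of these. Set

$$s=\sum_i\min(d_i,d_*),\qquad\omega_i=\frac{\min(d_i,d_*)}{s},\qquad H_0=Q+\sum_{i\in J}(d_i-d_*)B_i^TB_i .$$

Then $\omega_i\le1/N$ and $H=H_0+sK_\omega$. After one round, in which the rows $B_J$ are read, the matrix $P=H_0+sI$ is known. Since $H_0\succeq0$, the Courant–Fischer theorem shows that all eigenvalues of $P^{-1}H$ are at least $m^{-5}$. It also shows that fewer than $2\nu$ of them, say $\lambda_1,\lambda_2,\dots$, lie outside $[1/4,9/4]$.

Apply the conjugate gradient method to $Hx=r$, starting from zero, with preconditioner $P$. Each iteration takes one round, for all $k$ right-hand sides together. After $j$ iterations the relative error in the $H$-norm is at most the maximum of $|f|$ on the spectrum of $P^{-1}H$, for any polynomial $f$ of degree at most $j$ with $f(0)=1$. The choice

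$$f(\lambda)=(1-\tfrac45\lambda)^h\prod_i(1-\lambda/\lambda_i)$$

bounds this error by $(4/5)^h(3m^5)^{2\nu}$ after $h+2\nu$ iterations. This is at most $\eta$ for $h$ of order $\log^2m+\log(1/\eta)$. ∎

The proof applies equally to the compressions of $H$ and $P$ to a subspace named by the process. Hence all that follows also covers solves in which some unknowns have been eliminated, as in the usual form of the regression problem.

## 4. Estimation of the information in a record

Let $\Lambda\ge1$ and $0<\delta\le1/2$. A *sparse vector* is a random $u\in R^m$ whose entries are independent, and equal $\Lambda$, $-\Lambda$, $0$ with probabilities $\delta/2$, $\delta/2$, $1-\delta$.

We first show that a term $uw^T$ cannot be detected as long as the vectors $x$ are nearly orthogonal to $w$. The proof uses three known tools: the conditioning of a Gaussian matrix on adaptive products (as in [20]), the second moment method for sparse mixtures [12], and Lenglart's stopping argument [15].

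LEMMA 4.1. *Fix $w\in R^n$ with $|w|\le2$, and $\theta>0$ with $\theta\Lambda^2\log2m\le1$. Consider a deterministic procedure which adaptively obtains products $Bx$, at most $R$ rows, and at most $K$ other products $B^Ty$. Suppose that the span $X$ of its vectors $x$ always satisfies $|\Pi_Xw|^2\le\theta$. Let $G$ be Gaussian and let $u$ be an independent sparse vector. Then the records for $B=G$ and $B=G+uw^T$ have distance at most*

$$\Delta=C\big(R\delta+\Lambda\sqrt{K\delta+m\delta^2}\,\big).\tag{4.1}$$

*Proof.* Reading a row is a product $B^Te_i$. By Gram–Schmidt orthogonalization we may replace the questions by orthonormal vectors $x_t$ and orthonormal vectors $y_t$ with the same successive spans. Denote the current spans by $X$ and $Y$.

Let $B=G+S$ with fixed $S$. Given the past, $\Pi_{Y^\perp}G\,\Pi_{X^\perp}$ is still Gaussian on $Y^\perp\otimes X^\perp$. For a new question $x_t$, the part $\Pi_YBx_t$ is already known. The remaining part has the conditional law of $\Pi_{Y^\perp}(Sx_t+g_t)$, with a fresh Gaussian vector $g_t$. The corresponding statement holds for $y_t$. So the record is obtained, by a map which does not depend on $S$, from an experiment whose answers are $Sx_t+g_t$ and $S^Ty_t+g_t'$. It suffices to bound the distance for this experiment.

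For $S=uw^T$ its answers are

$$z_t=a_tu+g_t,\quad a_t=w^Tx_t,\qquad\text{and}\qquad z_t'=(u^Ty_t)w+g_t'.$$

We have $\sum a_t^2\le\theta$. We append one last answer of the first kind, with $a_t$ chosen so that $\sum a_t^2=\theta$ exactly. Consider three joint laws of $u$ and the answers. Under $\mathbb P_0$ all answers are pure noise. Under $\mathbb P_1$ only the $z_t$ contain their signal. Under $\mathbb P_2$ all answers do.

*Comparison of $\mathbb P_0$ and $\mathbb P_1$.* With $v=\sum a_tz_t$ we have

$$d\mathbb P_1/d\mathbb P_0=\exp\big(u^Tv-\theta|u|^2/2\big).\tag{4.2}$$

This expression has $\mathbb P_0$-mean one when $u$ is replaced by any fixed vector. Hence $v$ has law $N(0,\theta I)$ under $\mathbb P_0$. Under $\mathbb P_1$, given $u$, it has law $N(\theta u,\theta I)$.

Put $\rho=\theta\Lambda^2\le1$, and let $\tilde u$ be an independent copy of $u$. The likelihood ratio of the answers alone is the average of (4.2) over $u$. Its second moment under $\mathbb P_0$ is

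$$\mathbb E\exp(\theta u^T\tilde u)=\big(1+\delta^2(\cosh\rho-1)\big)^m\le e^{m\delta^2}.$$

Thus the answers under $\mathbb P_0$ and $\mathbb P_1$ have distance at most $\sqrt{m\delta^2}$.

*The law of $u$ given the answers.* By (4.2), under $\mathbb P_1$ the entries of $u$ remain independent given the answers. The conditional probability $\pi_i$ that $u_i\ne0$ satisfies

$$\pi_i\le2\delta e^{\Lambda|v_i|}\le2\delta\exp(\rho+\sqrt\rho\,|\zeta_i|),$$

where $\zeta=(v-\theta u)/\sqrt\theta$ is Gaussian. With $r=\log2m$, Jensen's inequality gives

$$\mathbb E\exp\big(2\sqrt\rho\max_i|\zeta_i|\big)\le\big(2m\,e^{2r^2\rho}\big)^{1/r}\le e^3 .$$

Consequently $\pi=\max_i\pi_i$ satisfies $\mathbb E_1\pi^2\le C\delta^2$.

At the end of the procedure, $Y$ is the orthogonal sum of a coordinate subspace $R^J$ with $|J|\le R$ and a subspace $Y'$ of dimension at most $K$. Both are determined by the answers. Given the answers, $u$ has covariance at most $\Lambda^2\pi I$, and its mean has squared norm at most $m\Lambda^2\pi^2$. Hence

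$$\mathbb P_1(u_J\ne0)\le CR\delta,\qquad\mathbb E_1|\Pi_{Y'}u|^2\le C\Lambda^2(K\delta+m\delta^2).\tag{4.3}$$

*Comparison of $\mathbb P_1$ and $\mathbb P_2$.* Here $d\mathbb P_2/d\mathbb P_1=\exp(Z-V/2)$, where

$$Z=\sum_t(u^Ty_t)\,w^Tz_t',\qquad V=|w|^2\,|\Pi_Yu|^2 .$$

Under $\mathbb P_1$, given $u$, the sum $Z$ is a martingale with predictable quadratic variation $V$. Stop it just before this variation exceeds $a^2$. Chebyshev's inequality then gives

$$\mathbb P_1(|Z|>a)\le\mathbb P_1(V>a^2)+a^{-2}\,\mathbb E_1\min(V,a^2).$$

Integration over $0<a<1$ yields $\mathbb E_1\min(1,|Z|)\le3\,\mathbb E_1\min(1,\sqrt V)$. The distance of $\mathbb P_1$ and $\mathbb P_2$ is therefore

$$\mathbb E_1\big(1-e^{Z-V/2}\big)_+\le\mathbb E_1\min(1,|Z|+V/2)\le4\,\mathbb E_1\min(1,\sqrt V).$$

If $u_J=0$, then $\sqrt V\le2|\Pi_{Y'}u|$. So (4.3) bounds the last expression by a quantity of the form (4.1). Since $\Lambda\ge1$, the term $\sqrt{m\delta^2}$ from the first comparison is absorbed in it. ∎

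We now build the chain. Fix $L\ge2$, and put $\xi_0=b$ and $\xi_{L+1}=0$. Let $\xi_1,\dots,\xi_L$ be uniform on the unit sphere of $R^n$, let $u_1,\dots,u_{L+1}$ be sparse vectors, and let $G$ be an $m\times n$ Gaussian matrix, all independent. Define

$$w_j=\xi_{j-1}-\xi_j,\qquad S^{(j)}=\sum_{i\le j}u_iw_i^T,\qquad B^{(j)}=G+S^{(j)}.\tag{4.4}$$

THEOREM 4.2. *Let $\theta=16kL/n$ and suppose that $\theta\Lambda^2\log2m\le1$. For any randomized procedure of $L$ rounds, the records for $B^{(L)}$ and $B^{(L+1)}$, taken together with the seed, have distance at most*

$$2Le^{-kL/2}+CL\big(NL\delta+\Lambda\sqrt{kL\delta+m\delta^2}\,\big).\tag{4.5}$$

*Proof.* We may fix the seed. Let $\tau_j$ be the record of the first $j$ rounds, and let $\xi=(\xi_1,\dots,\xi_L)$. Denote by $\epsilon_j$ the distance between the pairs $(\xi,\tau_j)$ for $B^{(j)}$ and for $B^{(j+1)}$. Then $\epsilon_0=0$.

Let $1\le j\le L$. The span $X_j$ of the vectors $x$ used in the first $j$ rounds has dimension at most $kL$, and it is determined by $\tau_{j-1}$. Let $F$ be the event $|\Pi_{X_j}w_{j+1}|^2>\theta$. For the matrix $B^{(j-1)}$, the record is independent of $\xi_j$ and $\xi_{j+1}$. By (2.2), $F$ then has probability at most $2e^{-kL/2}$. Since $F$ depends only on $(\xi,\tau_{j-1})$, its probability for the matrix $B^{(j)}$ is at most $2e^{-kL/2}+\epsilon_{j-1}$.

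Now condition on $\xi$ and $u_1,\dots,u_j$, so that $S^{(j)}$ and $w_{j+1}$ are fixed. Modify the first $j$ rounds by stopping just before any block of vectors $x$ which would bring about $F$. Products with $S^{(j)}$ can be added by the procedure itself. Hence Lemma 4.1 applies to the modified procedure, with $R=NL$ and $K=kL$.

For any event $W$ depending on $(\xi,\tau_j)$, the event $W\setminus F$ is determined by $\xi$ and the modified record. Therefore

$$\mathbb P_{B^{(j+1)}}(W)\ge\mathbb P_{B^{(j)}}(W\setminus F)-\Delta\ge\mathbb P_{B^{(j)}}(W)-\mathbb P_{B^{(j)}}(F)-\Delta .$$

It follows that $\epsilon_j\le\epsilon_{j-1}+2e^{-kL/2}+\Delta$. Summation over $j$ bounds $\epsilon_L$ by (4.5). ∎

## 5. The lower bound

It remains to choose the parameters so that the last link changes the value of (1.2). We fix a small absolute constant $\varepsilon\le2^{-11}$, and then a constant $c_1>0$ which is small in terms of $\varepsilon$. Let $2<p\le\infty$ and $\gamma\ge1$. Suppose that $n\ge2$, $L\ge\log^2n$, and

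$$\gamma^{1+2/p}\,k^{1/2}L^{2+3/p}(\log n)^{1+1/p}\le c_1\,n^{1/2-1/p}.\tag{5.1}$$

In particular $k\gamma^2L^4\log^2n\le c_1^2n$. Thus $n$ and $L$ are as large as we please when $c_1$ is small. Define

$$\Lambda^2=\frac{n}{64kL\log n},\qquad M=2^{14}nL^2\gamma^2\log n,\qquad N=\lceil2^{10}M\rceil,$$

$$m=\Big\lceil\frac{M^2L^2}{\varepsilon\Lambda^2}\Big\rceil,\qquad\delta=\frac{M}{m\Lambda^2}.\tag{5.2}$$

These choices give

$$1\le\Lambda^2\le n\le M,\qquad N\le m,\qquad m\delta\ge L^3,\qquad\tfrac12\varepsilon\le M\delta L^2\le\varepsilon.\tag{5.3}$$

Moreover $m\le C\varepsilon^{-1}nkL^7\gamma^4\log^3n\le n^3$. Substitution into (5.1) shows that

$$64\,\gamma L^{3/2-1/p}\sqrt{\log n}\le\Lambda\delta^{1/p}.\tag{5.4}$$

LEMMA 5.1. *Put $\alpha=7m^{1/p}\sqrt{L\log n}$. With the parameters (5.2), the following hold together with probability at least $0.98$:*

$$\mu_p(B^{(L)})\le\alpha,\qquad\mu_p(B^{(L+1)})>\gamma\alpha,\qquad\|S^{(L)}\|,\ \|S^{(L+1)}\|\le4\sqrt M .$$

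*Proof.* The Gram matrix of $\xi_0,\dots,\xi_L$ differs from $I$ by a matrix whose squared Frobenius norm has mean at most $(L+1)^2/n$. Except with probability $4(L+1)^2/n$, its spectrum therefore lies in $[1/2,3/2]$.

The supports of the $u_j$ are disjoint except with probability $L^2m\delta^2\le\varepsilon$. By Chebyshev's inequality, their sizes all lie between $m\delta/2$ and $2m\delta$ except with probability $4(L+1)/(m\delta)$. Assume that all these events occur.

Then the $u_j$ are orthogonal and $M/2\le|u_j|^2\le2M$. The matrix with columns $w_j$ has norm at most $2\sqrt{3/2}$. This gives the bounds for $S^{(L)}$ and $S^{(L+1)}$.

Let $x^*$ be the shortest vector with $\xi_j^Tx^*=1$ for $j=0,\dots,L$, and put $y=\sum_{j=1}^{L+1}u_j/|u_j|^2$. Then

$$|x^*|^2\le4L,\qquad|y|^2\le4L/M,\qquad\|y\|_{p'}\le4L^{1-1/p}(m\delta)^{-1/p}\Lambda^{-1}.$$

Both vectors are independent of $G$, and $m\ge2^{11}n$. Hence, with probability tending to one as $n\to\infty$,

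$$\|Gx^*\|_\infty\le2\sqrt{\log m}\,|x^*|,\qquad|G^Ty|\le2\sqrt n\,|y|,\qquad|Gx|\ge\tfrac34\sqrt m\,|x|\quad\forall x.$$

We have $b^Tx^*=1$ and $S^{(L)}x^*=0$. Consequently

$$\mu_p(B^{(L)})\le\|Gx^*\|_p\le4m^{1/p}\sqrt{L\log m}\le\alpha .$$

Now write $B=B^{(L+1)}$. Since $4\sqrt M\le\frac14\sqrt m$, every $x$ satisfies

$$|x|\le2m^{-1/2}|Bx|\le2m^{-1/p}\|Bx\|_p .$$

The sum of the $w_j$ telescopes to $b$, so that $B^Ty=b+G^Ty$. If $b^Tx=1$, it follows that

$$1=y^TBx-(G^Ty)^Tx\le m^{-1/p}\|Bx\|_p\left(\frac{4L^{1-1/p}}{\Lambda\delta^{1/p}}+8\sqrt{\frac{nL}{M}}\right).$$

By (5.4) and the definition of $M$, each term in the bracket is at most $(16\gamma\sqrt{L\log n})^{-1}$. Thus $\|Bx\|_p\ge\frac87\gamma\alpha$. ∎

THEOREM 5.2. *There is an absolute constant $c>0$ with the following property. Let $2<p\le\infty$, $\gamma\ge1$ and $n\ge2$, and let the number of rows be any fixed integer not less than $n^3$. Suppose that a randomized process with block size $k$ and solver accuracy $\eta$ attains the factor $\gamma$ for (1.2) in $T\ge1$ steps. Then*

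$$T\ \ge\ \frac{c}{\big(\log^2n+\log(1/\eta)\big)\sqrt{\log n}}\left(\frac{n^{p-2}}{k^p\,\gamma^{2p+4}}\right)^{1/(4p+6)}.\tag{5.5}$$

*For $p=\infty$ the last factor is to be read as $\big(n/(k\gamma^2)\big)^{1/4}$.*

*Proof.* Suppose that (5.5) fails. Put $L=\lceil C_0T(\log^2n+\log(1/\eta))\rceil$, with a sufficiently large absolute constant $C_0$. Raising the reverse of (5.5) to the power $2+3/p$ shows that (5.1) holds if $c$ is small enough.

Choose the parameters as in (5.2). We append zero rows to $B^{(L)}$ and $B^{(L+1)}$ to reach the prescribed number of rows. This changes neither (1.2) nor the information given by a step. Both matrices have rank $n$ almost surely.

Run the process, answering each request for a solve by the procedure of Theorem 3.1. If the process is undefined for the answers it receives, let it stop and return $0$. The result is a procedure of at most $L$ rounds.

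We have $\theta\Lambda^2\log2m\le1$, since $m\le n^3$. Also $\Lambda^2kL\le M$ and $\Lambda^2m\delta^2=M\delta$. By (5.3), the bound (4.5) is therefore at most $2Le^{-L/2}+C\sqrt\varepsilon$. With suitable $\varepsilon$ and $c_1$, the outputs for $B^{(L)}$ and $B^{(L+1)}$ thus have distance at most $0.1$.

On the other hand, $N\ge64\max(n,16M)$. Apply Theorem 3.1 conditionally on $S^{(L)}$ and on $S^{(L+1)}$. With probability at least $0.95$, the conclusions of Lemma 5.1 hold and our solver is admissible for both matrices. This event does not depend on the seed.

For $B^{(L)}$, the output is therefore at most $\gamma\alpha$ with probability at least $0.95\cdot\frac23>0.63$. For $B^{(L+1)}$, this happens with probability at most $0.05+\frac13<0.39$. The two probabilities differ by more than $0.1$, which is a contradiction. ∎

The choice $k=1$, $\gamma=2$ gives (1.4). By the duality noted in the Introduction, (5.5) also applies to estimating the least $\ell_{p'}$ norm of a solution of the $n$ equations $B^Ty=b$, for every $1\le p'<2$.

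## 6. Some consequences

For the linear program (1.3), Theorem 5.2 says that $\gamma$ is at least $\sqrt{n/k}\,/\,T^2$, up to logarithmic factors. We show that the factor $\sqrt{n/k}$ can be reached in few steps. The first half of the proof is the ellipsoid computation of [6], adapted to inexact solves. The second half is a standard argument with random subspaces.

THEOREM 6.1. *Let $p=\infty$, $1\le k\le n$, $m\ge\max(2,n^3)$ and $\eta\le1/m$. There is a randomized process which attains the factor $C\sqrt{(n/k)\log m}$ in $C\log^2m$ steps.*

*Proof.* We may assume that $n$ is large, since $n$ products determine $B$. Zero rows may be ignored.

For positive weights $d$ put $H=B^TDB$ and $\beta_i(d)=B_iH^{-1}B_i^T$. The numbers $d_i\beta_i$ are at most one and have sum $n$. If $g\in R^m$ is Gaussian, then $x=H^{-1}B^TD^{1/2}g$ has law $N(0,H^{-1})$, and $\sqrt{d_i}\,(Bx)_i$ has variance $d_i\beta_i$. Three steps provide $x$ and $Bx$. The solver changes $\sqrt{d_i}\,(Bx)_i$ by at most $\eta|g|$, which is at most $\sqrt{2/m}$ with overwhelming probability.

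Let $s_i$ be the mean square of $C\log m$ computed samples of this quantity, and put $d_i^+=4s_i+8/m$. With probability at least $1-1/m$,

$$d_i\beta_i(d)\le d_i^+\le16\,d_i\beta_i(d)+24/m,\qquad\forall i.$$

Start from $d_i^1=1/m$ and form $d^{j+1}=(d^j)^+$ for $j=1,\dots,h$, where $h=\lceil\log40m\rceil$. Then

$$\prod_{j\le h}\beta_i(d^j)\le d_i^{h+1}/d_i^1\le40m .$$

The function $1/\beta_i(d)=\min\{x^THx\mid B_ix=1\}$ is concave in $d$, so $\log\beta_i$ is convex. The average $\bar d$ of $d^1,\dots,d^h$ therefore satisfies $\beta_i(\bar d)\le e$ and $\sum\bar d_i\le40n$. For the corresponding $H$ we obtain

$$e^{-1/2}\|Bx\|_\infty\le\|x\|_H\le\sqrt{40n}\,\|Bx\|_\infty,\qquad\forall x.\tag{6.1}$$

In three more steps, compute independent samples $x_1,\dots,x_k$ from $N(0,H^{-1})$ together with the products $Bx_l$. Return the minimum in (1.2) over their span. This requires no further access to $B$, and the result is at least $\mu_\infty(B)$.

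To bound the result from above, let $x^*$ solve (1.3), and suppose first that the samples are exact. The numbers $a_l=x_l^THx^*/\|x^*\|_H$ form a Gaussian vector $a\in R^k$, and

$$\hat x=\frac{\|x^*\|_H}{|a|^2}\sum_la_lx_l=x^*+z .$$

Given $a$, the vector $z$ is centered normal with covariance at most $40n|a|^{-2}H^{-1}$. Each of the following holds with probability at least $0.98$:

$$|a|^2\ge ck,\qquad\|Bz\|_\infty\le C\sqrt{n\log m}\,/|a|,\qquad|b^T\hat x|\ge c\,b^Tx^*,\qquad\sum_l\|x_l\|_H^2\le Cnk .$$

For the third inequality, note that a normal variable with mean $\mu>0$ has density at most $1/\mu$ on $[-\mu/2,\mu/2]$, whatever its variance.

On these events the solver errors change $\hat x$ by at most $C\eta n$ in the $H$-norm. By (6.1), they change $\|B\hat x\|_\infty$ by at most $C\eta n$, and $b^T\hat x$ by at most $C\eta n\,b^Tx^*$. Both changes are negligible. Since $b^Tx^*=1/\mu_\infty(B)$, the vector $\hat x/(b^T\hat x)$ gives the asserted factor. ∎

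Take, for instance, $m=n^3$ and $\eta=1/m$. Theorems 5.2 and 6.1 show that the best factor attainable for (1.3) in polylogarithmically many steps is $\sqrt{n/k}$, up to logarithmic factors. Even with $n^{0.99}$ right-hand sides in every step, a constant factor requires a number of steps which grows like a power of $n$.

Finally we return to the smoothed step function used as a material law in [19, (4.9)]. It equals $q_0$ on $[0,0.15]$ and $q_1$ on $[0.5,\infty)$, and it increases in between. The solution of (1.1) minimizes the energy

$$E(x)=\sum_i\int_0^{(Bx)_i}q(s^2)\,s\,ds-t\,b^Tx,\qquad E(0)=0 .$$

COROLLARY 6.2. *Let $q$ be this law with $q_1\ge n^3q_0>0$ and $n\ge2$, and let the number of rows be at least $n^3$. Suppose that for every $t>0$, every $B$ of rank $n$ and every admissible solver, a randomized process finds within $T\ge1$ steps, with probability at least $2/3$, a vector $x$ with $E(x)\le\frac12\min E$. Then*

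$$T\ge\frac{c\,(n/k)^{1/4}}{\big(\log^2n+\log(1/\eta)\big)\sqrt{\log n}}.$$

*Proof.* One more step evaluates $E(x)$. We repeat the proof of Theorem 5.2 with $p=\infty$, $\gamma=8$ and $t=\alpha q_0m$, where $m\le n^3$ is given by (5.2). It suffices to show that the value $E(x)$ separates the two cases of Lemma 5.1.

For $B^{(L)}$ there is a vector with $\|Bx\|_\infty\le1/3$ and $b^Tx=1/(3\alpha)$. Its strains lie in the range where $q=q_0$. Hence $\min E\le q_0m/18-q_0m/3$, and a successful output has $E(x)\le-\frac5{36}q_0m$.

For $B^{(L+1)}$, put $z=\|Bx\|_\infty$. Then $b^Tx\le z/(8\alpha)$. Since $q_1\ge q_0m$, every $x$ satisfies

$$E(x)\ge\tfrac12q_1\big(z^2-\tfrac12\big)_+-\tfrac18q_0mz\ge-\tfrac18q_0m>-\tfrac5{36}q_0m .\qquad∎$$

Thus, over general matrices $B$ and for polylogarithmic $\log(1/\eta)$, the slowdown observed in [19] cannot be removed by any choice of step control, predictor or corrector of the kind described in Section 2. For $k=1$, a bound on the number of steps which is independent of the dimension must grow at least like a fixed power of $q_1/q_0$.
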